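# THE ONE-ARMED BANDIT PROBLEM WITH WEIGHTS THAT RISE AND FALL

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Bellman (1956), taking up a question which goes back to Thompson (1933), studied the repeated choice between two machines, one with an unknown probability of success and the other with a known probability $s$. For geometrically discounted gains he showed that, after $m$ successes and $n$ failures, the unknown machine is optimal precisely when $s$ does not exceed a break-even value $s(m,n)$, and that

$$s(m+1,n)>s(m,n)>s(m,n+1). \tag{1.1}$$

Bradt, Johnson and Karlin (1956) treated finitely many trials of equal weight. The break-even value later became the index of Gittins and Jones (1974).

Suppose more generally that a success at trial $t$ is worth $a_t$. The most general forms of Bellman's theorem known to us cover two classes of weights. Berry and Fristedt (1979) treated *regular* sequences, for which the problem is one of optimal stopping. Their book (1985, Chapters 4 and 5) also treats *nonincreasing* sequences, for which the advantage of the unknown machine is itself a monotone function. Yu (2011) gives corresponding results for exponential families, again under one or the other hypothesis.

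Weights in neither class arise when the stakes grow and then decline, or vary with the season. Wu, Guo and Liu (2018) study regret bounds in such situations. For general weights it may be optimal to leave the unknown machine and return to it, and its advantage need not be monotone, so that neither of the classical arguments applies.

In this paper we prove that one part of Bellman's theorem needs no condition on the shape of the summable sequence $a_t$. This is the comparison between the outer members of (1.1): if the unknown machine is optimal, it remains optimal when a past failure is replaced by a success. No comparison between two records, other than those which follow from this one, holds for all weights.

We then prove that break-even values exist and satisfy (1.1) whenever the weights, having fallen below an earlier value, never rise above that value again. This covers every unimodal sequence and many with several peaks. The theorem is stated so as to contain both classes of Berry and Fristedt. If the conclusion is to hold for all priors, however many consecutive trials each weight governs, the condition is necessary as well as sufficient. Finally, for normal observations with a normal prior, we obtain a break-even value with no condition on the shape of the weights.

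The problem is formulated in §2, and its functional equation is treated in §§3 and 4. The results are stated in §5 and proved in §§6–9. Some remarks follow in §10.

## 2. FORMULATION OF THE PROBLEM

At each trial we use one of two machines. Machine II succeeds with known probability $s\in[0,1]$. Machine I succeeds with probability $r$, the outcomes being independent given $r$. The prior distribution $F$ of $r$ is assumed to have at least two points of support in $(0,1)$, and is otherwise arbitrary.

A success at trial $t$ is worth $a_t$. There is a horizon $T\le\infty$, with $a_t>0$ for $t\le T$ and $a_t=0$ for $t>T$, and we assume that

$$A_t=\sum_{u\ge t}a_u<\infty .$$

The object is to maximize the expected total gain. Bellman's case is $a_t=a^{t-1}$.

## 3. THE BASIC FUNCTIONAL EQUATION

After $m$ successes and $n$ failures of machine I, the posterior mean of $r$ is

$$b(m,n)=\frac{\int r^{m+1}(1-r)^n\,dF}{\int r^{m}(1-r)^n\,dF}.$$

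We call $z=(m,n,s)$ a state, and write

$$\sigma z=(m+1,n,s),\qquad \varphi z=(m,n+1,s),\qquad x(z)=b(m,n)-s .$$

For a function $g$ of the state, put $g^+=\max(g,0)$ and

$$Pg(z)=b(m,n)\,g(\sigma z)+(1-b(m,n))\,g(\varphi z).$$

If $b=b(m,n)$ and $V>0$ is the posterior variance, then $b(m+1,n)=b+V/b$ and $b(m,n+1)=b-V/(1-b)$. Hence

$$x(\varphi z)<x(z)<x(\sigma z),\qquad Px=x. \tag{3.1}$$

Let $f_t(z)$ be the greatest expected gain from trial $t$ onward, less the amount $sA_t$ obtainable from machine II alone. Then

$$f_t=\max\,[\,a_tx+Pf_{t+1},\ f_{t+1}\,], \tag{3.2}$$

the two entries corresponding to machines I and II. We set

$$q_t=a_tx+Pf_{t+1},\qquad v_t=Pf_{t+1}-f_{t+1},\qquad d_t=q_t-f_{t+1}=a_tx+v_t. \tag{3.3}$$

Thus $v_t$ is the value of an observation, and $d_t$ is the advantage of machine I. That machine is optimal when $d_t\ge0$, and is the only optimal choice when $d_t>0$.

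Since $f_{t+1}=f_{t+2}+d_{t+1}^+$, we have $v_t=v_{t+1}+Pd_{t+1}^+-d_{t+1}^+$, that is,

$$\begin{aligned}v_t&=Pd_{t+1}^++\min(v_{t+1},-a_{t+1}x)\\ &=Pd_{t+1}^++\min(d_{t+1},0)-a_{t+1}x.\end{aligned} \tag{3.4}$$

Here and below $Pg^+$ means $P(g^+)$. Equation (3.4) is a form of the recursion of Berry (1972).

## 4. EXISTENCE AND UNIQUENESS OF THE SOLUTION

The following standard result lets us pass from finite to infinite horizons. In this section zero weights are allowed anywhere, and $\|\cdot\|$ is the supremum over states. To *truncate* the weights at $K$ is to replace $a_t$ by zero for $t>K$.

**Theorem 1.** *For nonnegative summable weights, (3.2) has exactly one solution with $\|f_t\|\le A_t$. It is the optimal excess gain, is continuous in $s$, and is the uniform limit of the solutions for the truncated weights. The solutions for two sequences of weights satisfy*

$$\|f_t-f_t'\|\le\sum_{u\ge t}|a_u-a_u'|. \tag{4.1}$$

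*Proof.* By (3.2), $\|f_t-f'_t\|\le|a_t-a'_t|+\|f_{t+1}-f'_{t+1}\|$. Iteration gives (4.1), and hence uniqueness.

For truncated weights, backward induction gives a solution which obeys the bound, is continuous in $s$, and equals the optimal excess gain. By (4.1) these solutions converge uniformly as $K\to\infty$, and their limit solves (3.2). Truncation changes the excess gain of any policy by at most $A_{K+1}$, so the limit is the optimal excess gain. ∎

## 5. STATEMENT OF RESULTS

The assumptions of §2 are in force from now on. Our first result requires no others.

**Theorem 2.** *For every sequence of weights and every $t\le T$:*

*(a) If $d_t(m,n+1,s)\ge0$, then $d_t(m+1,n,s)\ge0$. The same holds with strict inequality in both places.*

*(b) If $t<T$, $a_t\ge a_{t+1}$ and $d_t(m,n,s)>0$, then $d_{t+1}(m+1,n,s)>0$.*

By (a), there is always an optimal policy which uses machine I exactly when $m$ is at least a cut-off depending on $t$, $m+n$ and $s$. Part (b) is the rule of staying with a winner, under a condition on only two weights.

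We say that there is a *rebound at $t$* if

$$a_j<a_t<a_k\quad\text{for some } j,k \text{ with } t<j<k. \tag{5.1}$$

The weights are *regular from $t$* if $a_u/A_u$ is nondecreasing for $t\le u\le T$. Regularity from $1$ is the regularity of Berry and Fristedt.

**Theorem 3.** *Suppose that the weights have no rebound or, more generally, that they are regular from every $t$ at which there is a rebound. Then for each $t\le T$ and $m,n\ge0$ there is a unique $s_t(m,n)\in(0,1)$ such that*

$$d_t(m,n,s)>0\ \text{ for } s<s_t(m,n),\qquad d_t(m,n,s)<0\ \text{ for } s>s_t(m,n). \tag{5.2}$$

*Moreover,*

$$s_t(m+1,n)>s_t(m,n)>s_t(m,n+1). \tag{5.3}$$

Regular, nonincreasing and unimodal sequences all satisfy the hypothesis. Two examples which are neither regular nor nonincreasing are $a_t=t/(t+10)^3$ and $(5,6,3,4,1,2)$.

The next theorem shows in what sense these results are best possible.

**Theorem 4.** *(a) Let $(m,n)$ and $(m',n')$ satisfy either $m'+n'\ne m+n$ or $m'<m$. For the uniform prior there are a finite sequence of positive weights and a value of $s$ such that*

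$$d_1(m,n,s)>0>d_1(m',n',s).$$

*(b) Suppose that $a_j<a_i<a_k$ with $i<j<k$. Replace the term $a_k$ by $N$ consecutive copies of itself. For every sufficiently large $N$ there are a prior and values $s<s'$ such that, for the new weights,*

$$d_i(0,0,s)<0<d_i(0,0,s').$$

Thus, for suitable weights, adding any prescribed positive number of successes to the record of machine I can turn the decision against it. Likewise, improving machine II can turn the decision against machine II.

Repeating terms cannot create a rebound in a sequence which has none. Theorems 3 and 4(b) therefore give the following characterization.

**Corollary.** *A sequence of weights has no rebound if and only if the conclusions of Theorem 3 hold for every prior and for every summable sequence obtained from it by repeating each term a finite positive number of times.*

The method of Theorem 2 gives more when the observations are normal.

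**Theorem 5.** *Let machine I instead yield independent normal gains with mean $r$ and known positive variance, where $r$ has a nondegenerate normal prior. Let machine II have mean gain $s\in\mathbb R$. For every sequence of weights, every $t\le T$ and every history, there is a unique number such that I is the only optimal choice when $s$ is below it, and II is the only optimal choice when $s$ is above it.*

## 6. PROOF OF THEOREM 2

Where $x<0$, the decision depends on whether $v_t/|x|$ exceeds $a_t$. We shall show that this ratio is monotone. Lemma 1 is an elementary instance of the variation-diminishing property (Karlin, 1968). The use of monotone ratios to add functions with a single change of sign is in the spirit of Quah and Strulovici (2012).

Fix $s$ and omit it from the notation. Let $\mathcal K$ be the class of nonnegative functions $g$ such that

$$\frac{g(m,n+1)}{|x(m,n+1)|}\le\frac{g(m+1,n)}{|x(m+1,n)|}\qquad\text{whenever } x(m+1,n)<0. \tag{6.1}$$

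If $g\in\mathcal K$, $c\ge0$ and $h=g+cx$, then

$$h(m,n+1)\ge0\quad\text{implies}\quad h(m+1,n)\ge0. \tag{6.2}$$

This is immediate when $x(m+1,n)\ge0$, and otherwise follows from (6.1) on dividing by $|x|$.

**Lemma 1.** *If $g\in\mathcal K$, then $Pg\in\mathcal K$.*

*Proof.* Clearly $Pg\ge0$. Let $x(m+1,n)<0$, and put

$$c=\frac{Pg(m,n+1)}{|x(m,n+1)|},\qquad h=g+cx.$$

Since $Px=x$, we have $Ph(m,n+1)=0$. Hence at least one of $h(m,n+2)$ and $h(m+1,n+1)$ is nonnegative. In either case (6.2) gives $h(m+1,n+1)\ge0$, and then $h(m+2,n)\ge0$. Therefore $Ph(m+1,n)\ge0$, which says that $Pg(m+1,n)\ge c\,|x(m+1,n)|$. ∎

**Lemma 2.** *For every $t$, $v_t\in\mathcal K$.*

*Proof.* The class $\mathcal K$ is closed under pointwise limits, so by Theorem 1 we may take $T$ finite. Then $v_t=0$ for $t\ge T$.

Suppose that $v_{t+1}\in\mathcal K$. Where $x<0$,

$$\frac{d_{t+1}^+}{|x|}=\Big(\frac{v_{t+1}}{|x|}-a_{t+1}\Big)^+,$$

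so that $d_{t+1}^+\in\mathcal K$. By Lemma 1, $Pd_{t+1}^+\in\mathcal K$. Again where $x<0$, (3.4) gives

$$\frac{v_t}{|x|}=\frac{Pd_{t+1}^+}{|x|}+\min\Big(\frac{v_{t+1}}{|x|},\,a_{t+1}\Big). \tag{6.3}$$

Both terms are nonnegative and have the monotonicity required in (6.1).

Where $x\ge0$, (3.4) gives $v_t=Pd_{t+1}^+-a_{t+1}x$. This is nonnegative because $d_{t+1}^+\ge a_{t+1}x$ everywhere and $Px=x$. Hence $v_t\in\mathcal K$. ∎

In particular,

$$d_t\ge a_tx. \tag{6.4}$$

We now prove (a). The weak form is (6.2) with $g=v_t$ and $c=a_t$. For the strict form, suppose that $d_t(m,n+1)>0$. If $x(m+1,n)<0$ we use (6.1), and if $x(m+1,n)>0$ we use (6.4).

There remains the case $x(m+1,n)=0$. Here $t<T$, since at a last trial we would have $d_t(m,n+1)=a_tx(m,n+1)<0$. By (3.4), $d_t(m+1,n)=Pd_{t+1}^+(m+1,n)$. This is positive by (6.4), because $x(m+2,n)>0$.

For (b), let $z=(m,n,s)$. If $x(\sigma z)>0$, the conclusion follows from (6.4). Otherwise $x(z)<0$, and (3.4) gives

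$$0<d_t(z)\le(a_t-a_{t+1})x(z)+Pd_{t+1}^+(z)\le Pd_{t+1}^+(z).$$

Thus $d_{t+1}$ is positive at $\sigma z$ or at $\varphi z$. By (a) it is positive at $\sigma z$. ∎

## 7. PROOF OF THEOREM 3

The advantage $d_t$ need not be monotone under our hypothesis. We shall construct a strictly monotone function $g_t$ which has the same sign.

Write $z\le z'$ when $m\le m'$, $n\ge n'$ and $s\ge s'$, and write $z<z'$ when in addition $z\ne z'$. A function $g$ is *increasing* if $z<z'$ implies $g(z)\le g(z')$, and *strictly increasing* if this inequality is always strict. By (3.1), $x$ is strictly increasing.

If $z\le z'$ have posterior means $b\le b'$, then

$$\begin{aligned}Pg(z')-Pg(z)={}&b\,[g(\sigma z')-g(\sigma z)]+(1-b')[g(\varphi z')-g(\varphi z)]\\&+(b'-b)[g(\sigma z')-g(\varphi z)].\end{aligned} \tag{7.1}$$

Hence $P$ preserves increasing functions. Backward induction and Theorem 1 now give the familiar fact that $f_t$ is increasing for any weights. It follows that $q_t$ is strictly increasing for $t\le T$.

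We also have $f_t\ge f_{t+1}\ge0$, and iteration of (3.2) gives

$$f_{t+1}=\max(q_{t+1},\dots,q_\ell,\ f_{\ell+1}),\qquad \ell\ge t. \tag{7.2}$$

The following lemma is the stopping property of Berry and Fristedt (1979). We include a proof of the form we need.

**Lemma 3.** *If the weights are regular from $t\le T$ and $d_t(z)\le0$, then $f_{t+1}(z)=0$.*

*Proof.* The case $t=T$ is trivial, so let $t<T$. Since $f_t(z)=f_{t+1}(z)$ and $A_t>A_{t+1}$, it suffices to prove that $f_t/A_t\ge f_{t+1}/A_{t+1}$.

Truncation at $K$ multiplies $a_u/A_u$, for $u\le K$, by the nondecreasing factor $(1-A_{K+1}/A_u)^{-1}$. It therefore preserves regularity, and we may take $T$ finite.

Put $p_u=a_u/A_u$ and $\bar f_u=f_u/A_u$. Since either machine may be used throughout, $\bar f_u\ge x^+$. For $u<T$,

$$\bar f_u=\max\,[\,p_ux+(1-p_u)P\bar f_{u+1},\ (1-p_u)\bar f_{u+1}\,].$$

The right side is nondecreasing in $\bar f_{u+1}$. It is nonincreasing in $p_u$, because $P\bar f_{u+1}\ge x$ and $\bar f_{u+1}\ge0$. Starting from $\bar f_{T-1}\ge x^+=\bar f_T$ and using $p_u\le p_{u+1}$, we obtain $\bar f_u\ge\bar f_{u+1}$ for $u=T-1,\dots,t$. ∎

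We now define $g_t$ for $t\le T$. If there is a rebound at $t$, put $g_t=q_t$.

If there is no rebound at $t$, let $\ell=\ell(t)$ be the largest index such that $a_u\ge a_t$ for all $u$ with $t\le u\le\ell$. This index is finite, since $a_u\to0$. Put

$$g_t=q_t-f_{\ell+1}.$$

Write $M_t=\sup_{u>t}a_u$. Since $a_{\ell+1}<a_t$ and there is no rebound at $t$,

$$a_u\ge a_t\ge M_\ell\qquad(t\le u\le\ell). \tag{7.3}$$

In both cases $g_t\ge d_t$.

**Lemma 4.** *For $t\le T$, $\min(d_t,0)=\min(g_t,0)$.*

*Proof.* It suffices to show that $g_t=d_t$ at any state where $d_t<0$. If there is a rebound at $t$, this follows from Lemma 3.

Otherwise, note that $x<0$ at such a state, by (6.4). For $t<u\le\ell$ we have

$$q_t-q_u=(a_t-a_u)x+P(f_{t+1}-f_{u+1}), \tag{7.4}$$

and both terms on the right are nonnegative. Thus $q_u\le q_t<f_{t+1}$. By (7.2), $f_{t+1}=f_{\ell+1}$, so that $g_t=d_t$. ∎

**Lemma 5.** *For $t\le T$, the function $g_t$ is increasing, and so is $v_t+cx$ for every $c\ge M_t$.*

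*Proof.* The two assertions are proved together, by means of two recurrences.

First suppose that there is no rebound at $t$, and put $w_u=f_u-f_{\ell+1}$. Then $w_{\ell+1}=0$, and

$$\begin{aligned}w_u&=\max\,[\,(v_\ell+a_ux)+Pw_{u+1},\ w_{u+1}\,]\qquad(t<u\le\ell),\\ g_t&=(v_\ell+a_tx)+Pw_{t+1}.\end{aligned} \tag{7.5}$$

If the second assertion holds at $\ell$, then by (7.3) each function $v_\ell+a_ux$ appearing here is increasing. So, successively, are $w_\ell,\dots,w_{t+1}$ and $g_t$. If there is a rebound at $t$, we already know that $g_t=q_t$ is increasing.

Next, for $t<T$, equation (3.4), Lemma 4 and $Px=x$ give

$$v_t+cx=P\max\,[\,v_{t+1}+cx,\ (c-a_{t+1})x\,]+\min(g_{t+1},0). \tag{7.6}$$

If $c\ge M_t$, then $c\ge M_{t+1}$ and $c\ge a_{t+1}$. Hence the two assertions at $t+1$ imply the second assertion at $t$.

For finite $T$ the lemma now follows by backward induction, since $v_T=0$ and $t\le\ell(t)\le T$.

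For infinite $T$, every truncation satisfies the hypothesis of Theorem 3, because truncation creates no rebound and preserves regularity. It also does not increase $M_t$. The second assertion therefore passes to the limit by Theorem 1, and the first follows from it as above. ∎

**Lemma 6.** *For $t\le T$, the function $g_t$ is strictly increasing.*

*Proof.* This is known when $g_t=q_t$. In the other case, by (7.3) and (7.5), it is enough to prove the following: for fixed $c>0$, the function $v_t+cx$ is strictly increasing for every $t\le T$ with $M_t\le c$.

If $M_t<c$, this follows from Lemma 5, since $x$ is strictly increasing. This covers $t=T$ when $T$ is finite, and all large $t$ when $T$ is infinite. We may therefore argue by backward induction. Let $t<T$ and $M_t\le c$, and suppose that $h=v_{t+1}+cx$ is strictly increasing.

If $c>a_{t+1}$, the maximum in (7.6) is a maximum of two strictly increasing functions. The assertion then follows from (7.1).

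If $c=a_{t+1}$, then $h=d_{t+1}$, and (3.4) reads

$$v_t+cx=Ph^++\min(h,0).$$

Both terms are increasing. Let $z<z'$. If $h(z)<0$, the second term is strictly larger at $z'$ than at $z$. If $h(z)\ge0$, then $h(\sigma z')>h(\sigma z)>0$, and the first term is strictly larger by (7.1). ∎

**Lemma 7.** *For $t\le T$, the functions $d_t$ and $g_t$ have the same sign at every state.*

*Proof.* By Lemma 4 and the inequality $g_t\ge d_t$, we need only exclude the possibility

$$g_t(z)>0\ge d_t(z). \tag{7.7}$$

If there is a rebound at $t$, Lemma 3 excludes it.

Otherwise we use induction on $\ell(t)-t$. When this is zero, $g_t=d_t$. In general, (7.7) gives $x(z)\le0$ and $f_{t+1}(z)\ge q_t(z)>f_{\ell+1}(z)$. By (7.2) there is a $u$ with $t<u\le\ell$ and $q_u(z)\ge q_t(z)$. The two nonnegative terms on the right of (7.4) must then both vanish at $z$.

The vanishing of the second term gives $f_u(\sigma z)=f_{u+1}(\sigma z)$, that is,

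$$d_u(\sigma z)\le0. \tag{7.8}$$

By (6.4), $x(\sigma z)\le0$, and so $x(z)<0$. The vanishing of the first term now gives $a_u=a_t$. Consequently there is no rebound at $u$, and $\ell(u)=\ell(t)$. By Lemma 6,

$$g_u(\sigma z)>g_u(z)\ge g_t(z)>0.$$

The induction hypothesis gives $d_u(\sigma z)>0$, contrary to (7.8). ∎

We can now complete the proof. The function $g_t(m,n,s)$ is continuous and strictly decreasing in $s$. At $s=0$ we have $d_t>0$, by (6.4). At $s=1$ all the $f_u$ vanish, and $d_t=a_tx<0$. By Lemma 7, $g_t$ has a unique zero $s_t(m,n)\in(0,1)$, and (5.2) holds.

At $s=s_t(m,n)$, Lemma 6 gives

$$g_t(m+1,n,s)>0>g_t(m,n+1,s),$$

which is (5.3). ∎

## 8. PROOF OF THEOREM 4

**Part (a).** For the uniform prior, $b(m,n)=(m+1)/(m+n+2)$. If the two totals are equal and $m'<m$, take a single trial and $b(m',n')<s<b(m,n)$.

Suppose then that $D=m'+n'-m-n\ne0$. Choose a rational $s<1$, greater than both $b(m,n)$ and $b(m',n')$, for which $Ds$ is not an integer. Consider for the moment the weights

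$$(\varepsilon,0,\dots,0,1),$$

with $k$ zeros. Since $Px^+\ge x^+$, equation (3.2) gives $f_2=P^kx^+$. Thus $v_1=P^kh$, where $h=Px^+-x^+\ge0$.

We have $h(i,j,s)>0$ exactly when $x$ has strictly opposite signs at the two successors of $(i,j,s)$, that is, when

$$i+1<(i+j+3)s<i+2.$$

Now $P^kh(m,n,s)$ is an average, with positive coefficients, of the values $h(i,j,s)$ with $i+j=m+n+k$ and $m\le i\le m+k$. Hence $v_1(m,n,s)>0$ exactly when $(m+n+k+3)s$ is not an integer and lies between $m+1$ and $m+k+2$.

There are arbitrarily large $k$ for which $(m'+n'+k+3)s$ is an integer. For such $k$ we have $v_1(m',n',s)=0$, while $(m+n+k+3)s$ is not an integer. Since $0<s<1$, the latter number lies in the required interval when $k$ is large. Then $v_1(m,n,s)>0$, and for small $\varepsilon>0$,

$$d_1(m,n,s)>0>\varepsilon x(m',n',s)=d_1(m',n',s).$$

By (4.1), both strict inequalities for $d_1$ persist when the zeros are replaced by sufficiently small positive weights.

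**Part (b).** Choose $\rho\in(0,1)$ close to $1$, and then an integer $L$, so that

$$\theta=a_k\rho^{\,k-i}(1-\rho^L)>a_i.$$

Put $s'=(1+\rho)/2$. Choose $\delta>0$, and then $\varepsilon>0$, so that

$$\delta a_i<(s'-\rho)(\theta-a_i),\qquad \varepsilon A_1<\delta\rho\,(a_i-a_j). \tag{8.1}$$

Here $A_1$ refers to the original weights, so none of these choices depends on $N$. Denote the new weights by $a'_t$.

We first use the prior with masses proportional to $\delta,1,\varepsilon$ at the points $0,\rho,1$. Although this prior is not of the kind assumed in §2, the numbers $q_i(0,0,s)$ and $f_{i+1}(0,0,s)$ are still defined, as the best excess gains of policies which begin at trial $i$ with machine I and machine II respectively.

Let $s\ge\rho$. A failure shows that $r\le s$, so nothing is lost by abandoning machine I at its first failure. A policy is then specified by the set $S=\{t_1<t_2<\cdots\}$ of trials, from $i$ onward, at which I is used provided it has not yet failed. Its excess gain, multiplied by $1+\delta+\varepsilon$, is

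$$J(S,s)=-\delta s\,a'_{t_1}-(s-\rho)\sum_{\nu\ge1} a'_{t_\nu}\rho^{\nu-1}+\varepsilon(1-s)\sum_{\nu\ge1} a'_{t_\nu}, \tag{8.2}$$

with $J=0$ for the empty set.

Take first $s=\rho$. The best set containing $i$ consists of all trials from $i$ onward. The set of all trials from $j$ onward improves on it by

$$\delta\rho\,(a_i-a_j)-\varepsilon(1-\rho)(a_i+\dots+a_{j-1}),$$

which is positive by (8.1). Thus $d_i(0,0,\rho)<0$.

Now take $s=s'$, and consider sets $S$ not containing $i$. If $S$ contains fewer than $L$ of the $N$ repeated trials, then $J(S,s')\le\varepsilon(A_1+La_k)$. On the other hand, the set consisting of all $N$ repeated trials has

$$J\ge\varepsilon(1-s')Na_k-\delta a_k-\tfrac12a_k .$$

For large $N$, therefore, the supremum over sets not containing $i$ may be taken over those which contain at least $L$ of the repeated trials.

In such a set, fewer than $k-i$ members precede the repeated trials. Hence

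$$(1-\rho)\sum_\nu a'_{t_\nu}\rho^{\nu-1}\ge\theta.$$

Adjoining $i$ to $S$ replaces the sum $\sum_\nu a'_{t_\nu}\rho^{\nu-1}$ by $a_i+\rho\sum_\nu a'_{t_\nu}\rho^{\nu-1}$. So (8.2) and (8.1) give

$$J(S\cup\{i\},s')-J(S,s')\ge-\delta a_i+(s'-\rho)(\theta-a_i)>0.$$

This lower bound is independent of $S$, and therefore $d_i(0,0,s')>0$.

Finally, fix $N$. The numbers $q_i(0,0,s)$ and $f_{i+1}(0,0,s)$ are continuous under weak convergence of the prior. Indeed, for a finite horizon each is the maximum of finitely many integrals of polynomials in $r$, and the error of truncation is uniform in the prior. Both strict inequalities therefore persist for some nearby prior having a positive density on $[0,1]$. ∎

## 9. PROOF OF THEOREM 5

The state may now be taken to be $(x,N)$, where $x$ is the posterior mean of $r-s$ and $N$ is the number of observations on machine I. Equations (3.2)–(3.4) hold with

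$$Pg(x,N)=E\,g(x+\tau_NZ,\ N+1),$$

where $Z$ is standard normal and $\tau_N>0$ does not depend on $x$. The number $s$ enters only through $x$.

The posterior expectation $E|r-s|$ dominates $|x|$ and is preserved by $P$. The proof of Theorem 1 therefore applies with the norm $\sup\,(|g|/E|r-s|)$. In particular, all the functions below are continuous and of at most linear growth in $x$.

Let $\mathcal K$ now consist of the nonnegative functions $g$ of this kind for which $g(x,N)/|x|$ is nondecreasing on $x<0$, for each $N$. We show that $P$ preserves this class. Let $g\in\mathcal K$ and $x<x'<0$, and put $c=Pg(x,N)/|x|$. If $c=0$ there is nothing to prove, so suppose that $c>0$.

Let $W=x+\tau_NZ$ and $h(w)=g(w,N+1)+cw$. Then $Eh(W)=0$, and $h(w)>0$ for $w>0$, so $h$ is negative somewhere. Since $g\in\mathcal K$, there is a $w_0\le0$ with $h<0$ to its left and $h\ge0$ to its right. The ratio $R(w)$ of the density of $x'+\tau_NZ$ to that of $W$ is strictly increasing. Hence

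$$Pg(x',N)-c|x'|=E\,[h(W)R(W)]=E\,[h(W)(R(W)-R(w_0))]>0.$$

Thus $Pg\in\mathcal K$. If $Pg$ is everywhere positive, we have also shown that $Pg/|x|$ is strictly increasing on $x<0$.

The proof of Lemma 2 now gives $v_t\in\mathcal K$ and $d_t^+\in\mathcal K$ for every $t$.

Let $t<T$. Since $d_{t+1}>0$ for $x>0$, the function $Pd_{t+1}^+$ is everywhere positive. By (6.3), the ratio $d_t/|x|=v_t/|x|-a_t$ is strictly increasing on $x<0$. By (6.4) and (3.4), $d_t>0$ for $x\ge0$. Finally,

$$0\le v_t\le Pf_{t+1}\le A_{t+1}E(r-s)^+\to0\qquad(x\to-\infty),$$

so that $d_t<0$ when $x$ is sufficiently negative.

It follows that $d_t$ has exactly one zero as a function of $x$, and passes there from negative to positive values. For $t=T$ the same is true, since $d_T=a_Tx$. As $x$ is the posterior mean of $r$ less $s$, this proves the theorem. ∎

## 10. DISCUSSION

The effect of a rebound can be seen with only three trials. Take the weights $(2,1,30)$ and the prior density $2(1-r)$. Direct use of (3.2) gives

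$$d_1(0,0,\tfrac25)=-\tfrac1{30},\qquad d_1(0,0,\tfrac12)=\tfrac16 .$$

At $s=2/5$, one observation suffices to settle the choice at the heavy last trial, and it is cheaper to take it at the second trial. At $s=1/2$, two successes are needed to make machine I strictly preferable at the last trial, so the experiment must begin at once.

Bellman's theorem also compares the optimal gains, in the form $f_t(m+1,n,s)\ge f_t(m,n,s)\ge f_t(m,n+1,s)$. As noted after (7.1), these inequalities hold for all weights. They cannot in general be made strict, since all three members vanish when $s$ is large enough. The restrictions on the weights concern only the comparison of decisions.

The Corollary characterizes the sequences for which the theorem holds however long each weight remains in force. We have not obtained a necessary and sufficient condition for a single sequence with the durations fixed. Such a condition must involve the sizes of the weights as well as their order: the sequence $(10,9,20)$ is regular, and so is covered by Theorem 3, although its terms are ordered like those of $(2,1,30)$.
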